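\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mf}{\mathfrak{M}}
\newcommand{\Pf}{\mathfrak{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\trho}{\tilde\rho}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Identification of a Marginal from a Small Window\\ of the Optimal Transport Plan under Varying Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transportation identification problem asks for the unknown source marginal of a Kantorovich problem, given the optimal plan on an observation window. We show that, in dimension $d\ge2$, an arbitrarily small window suffices if the target marginal can be varied. For the quadratic cost, targets with three atoms determine every compactly supported source whose support has two points in the window and is not contained in a line. For bounded convex windows that miss part of the mass, both conditions are necessary. In suitable coordinates, the uniqueness result extends to twisted costs, and it is Lipschitz stable in a negative Sobolev norm if the sources are bounded from below in the window.
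We then fix a grid of $8^d$ target points and vary only their masses. For the quadratic cost and source densities bounded from above and below on a cube, the mass of every interior axis-parallel box depends Lipschitz continuously on the observations. The constant is polynomial in the inverse window size. Up to the boundary, the sharp H\"older exponent is $1/2$. This yields an error estimate for global minimizers of a quadratically regularized bilevel Hitchcock problem with finitely many noisy experiments.
\end{abstract}

\section{Introduction}
Consider compact sets $\Omega_1\subset\R^{d_1}$ and $\Omega_2\subset\R^d$, a continuous cost $c$, and probability measures $\mu\in\Pf(\Omega_1)$ and $\nu\in\Pf(\Omega_2)$. An optimal transport plan from the source $\mu$ to the target $\nu$ is a solution of Kantorovich's problem
\begin{equation}\label{K}\tag{K}
\min_{\pi\in\Pf(\Omega_1\times\Omega_2)}\ \int c\,\mathrm d\pi
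\qquad\text{s.t.}\qquad \pi\text{ has the marginals }\mu\text{ and }\nu .
\end{equation}
Hillbrecht, Manns, and Meyer \cite{HM,HMM,H} study bilevel problems with \eqref{K} on the lower level. Their leading example is the \emph{transportation identification problem}, in which $\mu$ is to be recovered from a measurement $\pi_{\mathrm d}$ of the plan on a window $D\subset\Omega_1\times\Omega_2$. With the Radon norm, its basic form is
\begin{equation}\label{TI}\tag{TI}
\inf_{\pi,\mu}\ \|\pi-\pi_{\mathrm d}\|_{\Mf(D)}
\qquad\text{s.t.}\qquad \mu\in\Pf(\Omega_1),\quad \pi\text{ solves \eqref{K} w.r.t.\ }\mu\text{ and }\nu .
\end{equation}
These papers treat the existence of minimizers, their approximation by quadratic regularization, and the computation of subgradients. They leave open whether a minimizer has anything to do with the true source away from the window. A numerical test in \cite[Section 4.2]{H} suggests that some of this information can be recovered.

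One experiment is in general not enough, but $\nu$ is a known input and the experiment can be repeated. We therefore ask whether the response $\nu\mapsto\pi|_D$ on a small window $D=D_1\times D_2$ determines $\mu$, and how stably. There is reason to expect severe ill-posedness. At smooth, nondegenerate data, \eqref{K} linearizes to an elliptic equation, and the global continuation of solutions of such equations from a subdomain is only logarithmically stable \cite{ARRV}.

We prove that, on the contrary, the problem is well-posed in weak norms as soon as $d\ge2$. For the quadratic cost, the results are as follows.
\begin{itemize}
\item Targets with three atoms determine $\mu$ if $\supp\mu$ has two points in $D_1$ and does not lie on a line (Theorem~\ref{th:unique}). No density or connectedness is needed. If $D_1$ is convex, $\mu(D_1)<1$, and $\supp\mu$ lies in the interior of $\Omega_1$, then both conditions are necessary (Proposition~\ref{pp:necessary}).
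\item For sources that are bounded from below on a ball in the window and arbitrary elsewhere, this identification is Lipschitz stable in a negative Sobolev norm (Theorem~\ref{th:ridge}). Both theorems extend to twisted costs.
\item The target points need not move. Let $\Omega_2$ contain a cubic grid of $8^d$ points, and let $\mu,\tmu$ have densities bounded from above and below on $\Omega_1=[0,1]^d$. Suppose that, for every $\nu$, their optimal maps agree on a cube $D_1$ of side $2r$ up to a set of volume $\Delta$. Then every axis-parallel box $B\subset\Omega_1$ satisfies
\[
|\mu(B)-\tmu(B)|\le C\min\Bigl\{\frac{r^{-2d}\Delta}{\dist(B,\partial\Omega_1)},\ r^{-d}\sqrt\Delta\Bigr\}
\]
(Theorem~\ref{th:main}). Neither the dependence on the distance nor the exponent $1/2$ can be improved by any finite set $\Omega_2$ (Proposition~\ref{pp:sharp}).
\end{itemize}
The proofs share one mechanism. A finitely supported target divides $\Omega_1$ into cells. The position of a cell that misses the window is not observed, but it is governed by a single dual variable, so that all its faces move together. The window reveals how much mass this hidden cell takes from each of its visible neighbors. Comparing different arrangements of the neighbors then locates the cell.

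Most of the literature on inverse optimal transport seeks the cost and regards the marginals as known, see \cite{SW,APP}. Identifiability and stability of the cost are studied in \cite{GGM1,GGM2,PPT}, and \cite{ZZ} recovers a Riemannian metric from optimal maps observed on an entire manifold. A closer relative of our question is the recovery of the source term of a planar Monge--Amp\`ere equation from its Dirichlet-to-Neumann map \cite{LL}. Targets with two atoms lead to the interior problem of tomography, see \cite{N}. We are not aware of earlier uniqueness or stability results for a marginal from local observations of plans. Two ingredients are borrowed: the degeneration of optimal plans into successive one-dimensional cuts, as in \cite{CGS}, and a forward estimate from \cite{BK}. The stepwise determination of dual variables in Section~\ref{sc:fixed} resembles layer peeling in resistor networks \cite{CM}.

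Section~\ref{sc:general} treats general sources and costs. Section~\ref{sc:fixed} contains the stability theory for fixed target points. In Section~\ref{sc:hitch}, we apply it to the discrete and twice regularized problem introduced in \cite{H}.

\section{Transportation Identification with a Varying Target}\label{sc:general}
Throughout this section we impose the following twist condition at one point.

\begin{assumption}\label{as:twist}
The set $D_1$ is relatively open in $\Omega_1$, and $D_2\subset\Omega_2$ is open in $\R^d$. There are $\bar y\in D_2$ and a continuous injective map $\Xi\colon\Omega_1\to\R^d$ such that
\[
c(x,\bar y+v)=c(x,\bar y)-\Xi(x)\cdot v+o(|v|)\quad\text{as }v\to0,\text{ uniformly in }x\in\Omega_1 .
\]
\end{assumption}

This holds for $c(x,y)=|x-y|^p$ with $p>1$, and $\Xi$ is affine if $p=2$. The set $\Omega_1$ may be finite. For $\mu,\tmu\in\Pf(\Omega_1)$, we measure the distance of the observations by
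\[
\delta(\mu,\tmu):=\sup_\nu\ \inf_{\pi,\tilde\pi}\ \|\pi-\tilde\pi\|_{\Mf(D_1\times D_2)} .
\]
Here $\nu$ runs through the probability measures supported on at most three points of $D_2$, and $\pi,\tilde\pi$ are optimal for $(\mu,\nu)$ and $(\tmu,\nu)$. Because of the infimum, our results do not depend on which optimal plan is observed.

In the proofs we identify $x$ with $\Xi(x)$, extend all measures by zero to $\R^d$, and replace $D_1$ by an open subset of $\R^d$ with the same trace on $\Omega_1$.

Let $\theta$ be a unit vector and let $0\le\rho_0\le\rho$ be compactly supported measures. We call $\rho_0$ a \emph{top part} of $\rho$ in direction $\theta$ if $\theta\cdot x\ge\theta\cdot x'$ for all $x\in\supp\rho_0$ and $x'\in\supp(\rho-\rho_0)$. Equivalently, there is a \emph{threshold} $t$ such that $\rho_0=\rho$ on $\{\theta\cdot x>t\}$ and $\rho_0=0$ on $\{\theta\cdot x<t\}$.

\begin{lemma}\label{lm:cuts}
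Let $\theta,\omega$ be unit vectors and let $m,k\ge0$ with $m+k\le1$. There is a decomposition $\mu=\rho_0+\rho_1+\rho_2$ in which $\rho_0$ is a top part of $\mu$ of mass $m$ in direction $\theta$ and $\rho_1$ is a top part of $\mu-\rho_0$ of mass $k$ in direction $\omega$, and there is a decomposition $\tmu=\trho_0+\trho_1+\trho_2$ of the same kind, such that
\[
\sum_{j=0}^2\|\rho_j-\trho_j\|_{\Mf(D_1)}\le\delta(\mu,\tmu).
\]
\end{lemma}

\begin{proof}
For $0<a<1$, put $v_0=\theta$, $v_1=a\omega$, and $v_2=0$. For small $b>0$, place the masses $m$, $k$, $1-m-k$ at the points $\bar y+bv_j\in D_2$. Choose optimal plans $\sum_j\rho_j\otimes\delta_{\bar y+bv_j}$ and $\sum_j\trho_j\otimes\delta_{\bar y+bv_j}$ whose distance on the window is at most $\delta(\mu,\tmu)+b$. The support of an optimal plan is $c$-cyclically monotone \cite[Theorem 5.10]{V}. Hence
\[
(v_j-v_l)\cdot(x-x')\ge-o(1)\qquad\text{for }x\in\supp\rho_j,\ x'\in\supp\rho_l,
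\]
uniformly as $b\to0$, and likewise for $\tmu$. We pass to weak$^*$ limits along subsequences, first as $b\to0$ and then as $a\to0$. Every point in the support of a limit is a limit of points in the supports, so the inequalities turn into the asserted top part properties. The estimate persists because the Radon norm on an open set is weak$^*$ lower semicontinuous.
\end{proof}

Fix finitely many \emph{marked points}, possibly none, and let $\varrho$ be the sum of $\mu$, $\tmu$, and the Dirac measures at these points. A unit vector $\theta$ is \emph{generic} if
\[
(\varrho\otimes\varrho)\bigl(\{(x,x'):x\ne x',\ \theta\cdot x=\theta\cdot x'\}\bigr)=0 .
\]
By Fubini's theorem, almost every direction is generic. For such $\theta$, the restriction of $\varrho$ to a hyperplane orthogonal to $\theta$ is concentrated on at most one point. The top parts of a measure $\rho\le\varrho$ are then totally ordered. So there is exactly one of each mass $m\in[0,\rho(\R^d)]$, and we denote it by $\rho^{\theta,m}$.

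\subsection{Uniqueness of the Source Marginal}
\begin{lemma}\label{lm:half}
Let $\rho,\trho\le\varrho$ have equal mass, let $\omega$ be generic, and let $O$ be an open set on which $\rho^{\omega,k}=\trho^{\omega,k}$ for all $k$. If $p\in O\cap\supp\rho$ is marked, then $\rho$ and $\trho$ give the same mass to $\{\omega\cdot(x-p)>0\}$.
\end{lemma}

\begin{proof}
Taking the full mass shows that $\rho=\trho$ on $O$, so the hypotheses are symmetric. Suppose that the masses of the half-space under $\rho$ and $\trho$ satisfy $l<\tilde l$, and choose $k\in(l,\tilde l)$. Then $\trho^{\omega,k}$ vanishes near $p$. If $p$ is an atom of $\rho$, it is an atom of $\rho^{\omega,k}$. Otherwise the hyperplane through $p$ is $\rho$-null, and $\rho^{\omega,k}=\rho$ near $p$. In both cases $p\in\supp\rho^{\omega,k}$, a contradiction.
\end{proof}

\begin{theorem}\label{th:unique}
Let Assumption~\ref{as:twist} hold. Suppose that $\supp\mu$ has at least two points in $D_1$ and that $\Xi(\supp\mu)$ is not contained in a line. Then $\mu$ is the only $\tmu\in\Pf(\Omega_1)$ with $\delta(\mu,\tmu)=0$.
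\end{theorem}

\begin{proof}
Let $\delta(\mu,\tmu)=0$, so that in particular $\mu=\tmu$ on $D_1$. Mark two points $p\ne q$ of $D_1\cap\supp\mu$ and a point $z\in\supp\mu$ outside the line $\ell$ through $p$ and $q$. Fix a generic $\theta$. Let $t(a)$, $0<a<1$, be the nonincreasing quantile function of $\theta\cdot x$ under $\mu$, and let $\kappa_a$ be the conditional law of $\mu$ on $\{\theta\cdot x=t(a)\}$. Define $\tilde\kappa_a$ from $\tmu$ in the same way. Since top parts are unique,
\begin{equation}\label{eq:slices}
\mu^{\theta,m}=\int_0^m\kappa_a\,\mathrm da,\qquad \tmu^{\theta,m}=\int_0^m\tilde\kappa_a\,\mathrm da .
\end{equation}

\emph{Step 1: for almost every $a$, the measure $\tilde\kappa_a$ is the image of $\kappa_a$ under a dilation with center $p$ and positive ratio.}
By Lemma~\ref{lm:cuts} with $m=0$ and Lemma~\ref{lm:half}, $\mu$ and $\tmu$ give the same mass to $H_\omega:=\{\omega\cdot(x-p)>0\}$ for every generic $\omega$. Let $m_p$ be the common mass of $H_\theta$, and let $m<m_p$. Then $\mu^{\theta,m}$ and $\tmu^{\theta,m}$ have compact support in $H_\theta$, so $p\in\supp(\mu-\mu^{\theta,m})$. The same two lemmas show that $\mu-\mu^{\theta,m}$ and $\tmu-\tmu^{\theta,m}$ give the same mass to $H_\omega$. Subtracting, we obtain
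\[
\mu^{\theta,m}(H_\omega)=\tmu^{\theta,m}(H_\omega)\quad\text{for almost every }\omega .
\]
The central projection $\Pi(x)=(x-p)/(\theta\cdot(x-p))$ maps $H_\theta$ onto the hyperplane $\{\theta\cdot x=1\}$. The sets $H_\theta\cap H_\omega$ are the preimages of the half-spaces of this hyperplane. Thus the one-dimensional projections of $\Pi_\#\mu^{\theta,m}$ and $\Pi_\#\tmu^{\theta,m}$ agree in almost every direction. The two measures therefore have the same Fourier transform and are equal.

We test \eqref{eq:slices} with $\phi\circ\Pi$, for $\phi$ in a countable dense subset of $C_0(\R^d)$, and differentiate in $m$. This gives $\Pi_\#\kappa_a=\Pi_\#\tilde\kappa_a$ for almost every $a<m_p$. Since $\kappa_a$ and $\tilde\kappa_a$ live on parallel hyperplanes in $H_\theta$, the claim follows for these $a$. The direction $-\theta$ gives it for almost every $a>m_p+\mu(\{p\})$. In between, $\kappa_a=\tilde\kappa_a=\delta_p$.

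\emph{Step 2: for almost every $a$, we have $\kappa_a=\tilde\kappa_a$ on $\R^d\setminus\ell$.}
Step 1 also holds with the center $q$. If $\kappa_a$ is not a Dirac measure, a comparison of variances shows that both dilations have the same ratio $b$. A comparison of barycenters then gives $(1-b)(p-q)=0$, so $b=1$. If $\kappa_a=\delta_x$ with $x\notin\ell$, then $\tilde\kappa_a$ is concentrated on the intersection of the lines $px$ and $qx$, which is $\{x\}$. If $\kappa_a=\delta_x$ with $x\in\ell$, both measures are concentrated on $\ell$.

\emph{Step 3.}
By \eqref{eq:slices}, $\mu^{\theta,m}=\tmu^{\theta,m}$ on $O:=\R^d\setminus\ell$ for all $m$ and all generic $\theta$. In particular, $\mu-\tmu$ is concentrated on $\ell$. Lemma~\ref{lm:half}, applied at $z\in O$, shows that $\mu-\tmu$ gives mass zero to almost every half-space with $z$ on its boundary. These half-spaces cut $\ell$ in half-lines with a dense set of endpoints. Since $\mu-\tmu$ has total mass zero, it vanishes.
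\end{proof}

The next result shows that the theorem characterizes the identifiable sources. We exclude the trivial case $\mu(D_1)=1$, in which a Dirac target reveals $\mu$.

\begin{proposition}\label{pp:necessary}
Let $c(x,y)=|x-y|^2$, let $D_1\subset\Omega_1$ be a nonempty, open, convex subset of $\R^d$, and let $\supp\mu\subset\operatorname{int}\Omega_1$ and $\mu(D_1)<1$. Suppose that $\supp\mu$ has at most one point in $D_1$ or is contained in a line. Then there is $\tmu\ne\mu$ such that, for every target, the optimal plans for $\mu$ and $\tmu$ have the same restrictions to $D_1\times\Omega_2$.
\end{proposition}

\begin{proof}
In the first case, choose $p\in D_1$ with $D_1\cap\supp\mu\subset\{p\}$, and let $\Phi$ be a dilation with center $p$ and ratio slightly larger than one. It maps the complement of $D_1$ into itself. On plans with a given target, it changes $\int x\cdot y\,\mathrm d\pi$ by an increasing affine function.

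Otherwise $\supp\mu$ lies on a line $p+\R e$ that meets $D_1$ in an open interval. Let $\Phi$ fix this interval and shift the two remaining half-lines slightly outwards. A plan with source on this line is optimal if and only if it couples $e\cdot x$ and $e\cdot y$ monotonically, and $\Phi$ is strictly increasing.

In both cases $\tmu:=\Phi_\#\mu\ne\mu$, and $(\Phi\times\mathrm{id})_\#$ is a bijection between the sets of optimal plans that preserves their restrictions to $D_1\times\Omega_2$.
\end{proof}

In particular, identification fails for $d=1$. For finite $\Omega_1$ and $\Omega_2$, problem \eqref{K} is the Hitchcock problem, and we obtain the following statement.

\begin{corollary}
Let $\Omega_1\subset\R^d$ be finite and not contained in a line, and let $c(x,y)=|x-y|^2$. There is a finite set $\Omega_2\subset\R^d$ such that any two fixed rows of an optimal plan, observed for all $\nu\in\Pf(\Omega_2)$, determine every source $\mu$ with positive entries.
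\end{corollary}

\begin{proof}
A plan is optimal if and only if its support is $c$-cyclically monotone. Each triple of distinct target points therefore enters only through the family of $c$-cyclically monotone subsets of $\Omega_1\times\{0,1,2\}$. There are finitely many such families. Choose one triple for each family that occurs, and let $\Omega_2$ be their union. Equality of the two rows for all $\nu\in\Pf(\Omega_2)$ then gives equality for all targets with at most three atoms, and Theorem~\ref{th:unique} applies.
\end{proof}

\subsection{Stability without Assumptions outside the Window}
\begin{theorem}\label{th:ridge}
Let Assumption~\ref{as:twist} hold with $d\ge2$. Suppose that $\Xi_\#\mu$ and $\Xi_\#\tmu$ dominate $\lambda>0$ times the Lebesgue measure on an open ball of radius $4r$ in $\Xi(D_1)$. Then
\[
\Bigl|\int F(\theta\cdot\Xi)\,\mathrm d(\mu-\tmu)\Bigr|\le C\,\|F\|_{C^2(\R)}\,\delta(\mu,\tmu)
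\]
for all unit vectors $\theta$ and all $F\in C^2(\R)$, where $C$ depends only on $d$, $\lambda$, $r$, and the diameter of $\Xi(\Omega_1)$. In particular, $\|\Xi_\#(\mu-\tmu)\|_{H^{-\sigma}(\R^d)}\le C_\sigma\,\delta(\mu,\tmu)$ for every $\sigma>2+d/2$.
\end{theorem}

\begin{proof}
After a translation, the ball is $B_{4r}(0)$ and $\Omega_1\subset B_R(0)$. We may assume that $\delta:=\delta(\mu,\tmu)$ is small and, by continuity, that $\theta$ is generic. Fix $t\ge2r$ and put
\[
m:=\mu(\theta\cdot x>t),\qquad\rho:=\mu-\mu^{\theta,m},\qquad\trho:=\tmu-\tmu^{\theta,m}.
\]
Then $\rho=\mu$ on $B_{2r}(0)$, and $\|\rho-\trho\|_{\Mf(D_1)}\le\delta$ by Lemma~\ref{lm:cuts}. So $\trho$ charges $\{\theta\cdot x>r\}$, and $\tmu^{\theta,m}$ is supported in $\{\theta\cdot x\ge r\}$.

Let $\omega$ be a unit vector and let $|s|\le r$. We apply Lemma~\ref{lm:cuts} with $k=\rho(\omega\cdot x>s)$. Then $\rho_1$ is the restriction of $\rho$ to $\{\omega\cdot x>s\}$. Let $\tilde s$ be a threshold of $\trho_1$. The part of $B_{2r}(0)$ strictly between the levels $s$ and $\tilde s$ has $\rho$-mass at most $\delta$, so $|s-\tilde s|\le C\delta$. It follows that $|(\rho-\trho)(\omega\cdot x>s)|\le\trho(|\omega\cdot x-s|\le C\delta)$, and the integral of the right-hand side over $s$ is at most $2C\delta$. With $m=0$, the same argument applies to $\mu-\tmu$ and $|s|\le3r$. Consequently,
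\begin{equation}\label{eq:L1}
\int_{-3r}^{3r}|(\mu-\tmu)(\omega\cdot x>s)|\,\mathrm ds+\int_{-r}^{r}|(\mu^{\theta,m}-\tmu^{\theta,m})(\omega\cdot x>s)|\,\mathrm ds\le C\delta .
\end{equation}

Choose a unit vector $e\perp\theta$ and put $A=(R+r)/r$. For $|x|\le R$ with $\theta\cdot x\ge r$,
\[
-\int_{-r}^r\operatorname{sgn}(s)\int_{-A}^A1_{\{(e-a\theta)\cdot x>s\}}\,\mathrm da\,\mathrm ds
=-\int_{-r}^r\operatorname{sgn}(s)\Bigl(A+\frac{e\cdot x-s}{\theta\cdot x}\Bigr)\mathrm ds=\frac{r^2}{\theta\cdot x}.
\]
By \eqref{eq:L1}, the integrals of $1/(\theta\cdot x)$ under $\mu^{\theta,m}$ and $\tmu^{\theta,m}$ thus differ by at most $C\delta$. Define $f_t(v)=1/t-1/v$ for $v>t$ and $f_t(v)=0$ otherwise. Then
\begin{align*}
\int f_t(\theta\cdot x)\,\mathrm d\mu=\int\Bigl(\frac1t-\frac1{\theta\cdot x}\Bigr)\mathrm d\mu^{\theta,m}
&\le\int\Bigl(\frac1t-\frac1{\theta\cdot x}\Bigr)\mathrm d\tmu^{\theta,m}+C\delta\\
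&\le\int f_t(\theta\cdot x)\,\mathrm d\tmu+C\delta .
\end{align*}
The roles of $\mu$ and $\tmu$ can be exchanged, so $|\int f_t(\theta\cdot x)\,\mathrm d(\mu-\tmu)|\le C\delta$ for all $t\ge2r$.

If $F$ vanishes on $(-\infty,2r]$, then $F(v)=\int_{2r}^Rf_t(v)\,(t^2F'(t))'\,\mathrm dt$ for $v\le R$, and the estimate follows. The direction $-\theta$ covers functions that vanish on $[-2r,\infty)$. The first term of \eqref{eq:L1} covers functions supported in $[-3r,3r]$. A partition of unity gives the general case. Taking sines and cosines for $F$, we bound the Fourier transform of $\mu-\tmu$ at $\xi$ by $C(1+|\xi|^2)\delta$, which yields the Sobolev estimate.
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item The experiments need not be atomic. Optimality is preserved under weak$^*$ limits \cite[Theorem 5.20]{V}. So a bound on the observations for a weak$^*$ dense family of targets, for instance a countable family of smooth densities on a ball $\Omega_2$, implies the same bound on $\delta(\mu,\tmu)$.
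\item Two atoms do not suffice in general. Let $D_1$ be the unit ball of $\R^3$, let $\sigma_0$ be the uniform distribution on it, and let $\sigma_R$ be the uniform distribution on the sphere of radius $R$. Since $\sigma_R(\omega\cdot x>s)=\frac12(1-s/R)$ for $|s|\le R$, the measures $\frac12\sigma_0+\frac12\sigma_3$ and $\frac12\sigma_0+\frac14\sigma_2+\frac14\sigma_6$ give the same mass to every half-space whose boundary meets $\overline{D_1}$. For the quadratic cost, no target with two atoms distinguishes them on $D_1$.
\end{itemize}
\end{remark}

\section{A Fixed Finite Set of Target Points}\label{sc:fixed}
The previous section lets target points merge, and it relies on the Radon norm to tell them apart. We now fix a finite set $\Omega_2\subset\R^d$ and the cost $c(x,y)=|x-y|^2$, and we vary only the masses. We write $|E|$ for the volume of a set $E$.

We use the following standard facts, see \cite{AHA} and \cite[Chapter 5]{V}. Let $\mu$ be absolutely continuous and let $\supp\nu\subset Z\subset\Omega_2$. The optimal plan is unique, and it is induced by a map $T_{\mu,\nu}=\nabla u$ with
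\begin{equation}\label{eq:u}
u(x)=\max_{y\in Z}\,(y\cdot x-\psi_y),\qquad\psi\in\R^Z .
\end{equation}
Conversely, for every $u$ of this form, $\nabla u$ is optimal from $\mu$ to $(\nabla u)_\#\mu$. We call $y\in Z$ a \emph{slope} of $u$, $\psi_y$ its \emph{weight}, and $L_y(\psi):=\{x\in\R^d:u(x)=y\cdot x-\psi_y\}$ its \emph{cell}. The next estimate is known \cite{BK}, and we include a short proof.

\begin{lemma}\label{lm:forward}
For $\nu,\nu'\in\Pf(\Omega_2)$, we have $\mu(T_{\mu,\nu}\ne T_{\mu,\nu'})\le\#\Omega_2\,\|\nu-\nu'\|_1$.
\end{lemma}

\begin{proof}
Let $T,T'$ be the two maps, with weights $\psi,\psi'$ on $Z=\Omega_2$, and put $\eta=\psi'-\psi$. Adding the inequalities that define the cells shows that $\eta_{T(x)}>\eta_{T'(x)}$ for almost every $x$ with $T(x)\ne T'(x)$. Hence $\mu(\eta_T>t\ge\eta_{T'})=(\nu-\nu')(\eta>t)$ for every $t$. Now sum over the values $t$ of $\eta$.
\end{proof}

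\begin{assumption}\label{as:fixed}
Let $d\ge2$. The compact set $\Omega_1\subset\R^d$ contains $Q=[0,1]^d$, and $D_1\subset Q$ is an open axis-parallel cube of side $2r$. The finite set $\Omega_2$ contains a translated and dilated copy of $\{0,\dots,7\}^d$. The measures $\mu,\tmu\in\Pf(\Omega_1)$ have densities that are at most $\Lambda$ everywhere and at least $\lambda>0$ on $Q$.
\end{assumption}

It will be enough to observe where the points of the window are sent. We put
\[
\Delta=\Delta(\mu,\tmu):=\sup_{\nu\in\Pf(\Omega_2)}\bigl|\{x\in D_1:T_{\mu,\nu}(x)\ne T_{\tmu,\nu}(x)\}\bigr| .
\]
The two optimal plans are mutually singular over the set where the maps differ. Thus $2\lambda\Delta\le\sup_\nu\|\pi-\tilde\pi\|_{\Mf(D_1\times\Omega_2)}$, and our estimates also hold with the misfit used in \eqref{TI}. Up to the end of the proof of Theorem~\ref{th:main}, positive constants $C,C_0,C_1,c_0,c_1,c_2$ depend only on $d$, $\lambda$, $\Lambda$, and the diameter of $\Omega_1$.

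\subsection{Construction of the Experiments}
Translations of either space, dilations of the target, and simultaneous reflections of a coordinate in both spaces only relabel the optimal maps. We may therefore assume that $\{-6,\dots,1\}^d\subset\Omega_2$. Let $M\ge2d+6$ be a number depending only on $d$, to be fixed in Lemma~\ref{lm:geometry}, and put
\[
s:=\frac r{2M},\qquad t_0:=2ds,\qquad o:=(t_0+s)\one,\qquad W:=(-Ms,Ms)^d,
\]
where $\one=(1,\dots,1)$. We translate the source so that $o$ is the center of $D_1$. Then $W\subset D_1\subset Q=\prod_i[b_i-1,b_i]$. Inequalities between vectors are meant componentwise.

For $i=1,\dots,d$, define
\[
\sigma_i(x):=\sum_{j\ne i}x_j,\qquad w_i(x):=\max_{j\ne i}(-s-x_j),\qquad N_i:=\max\{\sigma_i,w_i\},\qquad v_i:=-3\nabla\sigma_i .
\]
The set $P_i:=\{N_i\le0\}$ is a thin prism parallel to the unit vector $e_i$. Its cross-section is a simplex on which $-s\le x_j\le(d-2)s$ for $j\ne i$. We will compare the masses of
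\[
A_i(t):=P_i\cap\{x_i\le t-3\sigma_i\}\qquad\text{and}\qquad G_i(t):=\{\sigma_i=N_i\ge3s\}\cap\{x_i\le t\}.
\]
The targets are the measures $(\nabla u)_\#\mu$ for $u$ in one of two families. For $k\in\{1,2\}$, $t\in\R$, and $z\in\R^d$, these are
\begin{align*}
u_{i,k,t}&:=\max\bigl\{-3\sigma_i+(N_i)_++(N_i-ks)_++(N_i-3s)_+,\ x_i-t\bigr\},\\
u_z&:=\max\bigl\{0,\ \chi_1,\dots,\chi_d,\ x_1-z_1,\dots,x_d-z_d\bigr\},\qquad\chi_i:=-3\sigma_i+(w_i)_+ .
\end{align*}
Both have the form \eqref{eq:u}. The slopes of $u_{i,k,t}$ are $e_i$, $v_i$, $v_i+l\nabla\sigma_i$, and $v_i-le_j$ with $l\in\{1,2,3\}$ and $j\ne i$. They include $0$. The slopes of $u_z$ are $0$ and all $e_i$, $v_i$, and $v_i-e_j$ with $j\ne i$. All these vectors lie in $\{-6,\dots,1\}^d$. We call a slope \emph{visible} if its cell meets $W$ in a set of volume at least $c_0s^d$.

\begin{lemma}\label{lm:geometry}
One can choose $M$ and $c_0\le1$, depending only on $d$, such that the following holds.
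\begin{enumerate}
\item[(a)] For all $t$, the cells of $v_i$ and $0$ for $u_{i,k,t}$ are $A_i(t)$ and $G_i(t-(3+k)s)$. If $t\ge0$, all slopes other than $e_i$ are visible. If $0\le t\le s$, then $e_i$ is visible as well.
\item[(b)] There are sets $E_i\subset A_i(t_0)$ and $V\supset[0,\infty)^d$ such that, for all $z\ge t_0\one$, the cells of $v_i$ and $0$ for $u_z$ are $A_i(z_i)\setminus E_i$ and $V\cap\{x\le z\}$. If $z\ge o$, all slopes other than $e_1,\dots,e_d$ are visible. If $z=o$, these are visible as well.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first term in $u_{i,k,t}$ equals $-3\sigma_i$ exactly on $P_i$. It is at least $3(N_i-\sigma_i)-(3+k)s$, and it equals $-(3+k)s$ exactly on $\{\sigma_i=N_i\ge3s\}$. This gives the two cells. The prism $P_i$ has interior points. Each of the affine functions $\sigma_i$ and $-s-x_j$ takes every positive value at a point where it alone attains the maximum $N_i$, namely on the rays spanned by $\nabla\sigma_i$ and $-e_j$, respectively. Since the first term does not depend on $x_i$, all cells of $u_{i,k,t}$ have interior points.

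(b) Let $V$ and $V_i$ be the cells of $0$ and $v_i$ for the function $\max\{0,\chi_1,\dots,\chi_d\}$. Then $V\supset[0,\infty)^d$ and $V_i\subset P_i$. If $x\ge-2s\one$ and $x_i\ge t_0$, then $\sigma_j\ge4s$ and $w_j\le s$ for $j\ne i$, so $\chi_j<0$. Hence $E_i:=P_i\setminus V_i$ lies in $P_i\cap\{x_i<t_0\}\subset A_i(t_0)$. For $j\ne i$ and $z_j\ge t_0$, we have $x_j-z_j\le0\le-3\sigma_i$ on $P_i$. This gives the two cells.

Now let $z=o$. The cell of $0$ contains $(0,t_0+s)^d$. The cell of $e_i$ contains the points with $x_i>z_i$ and all other coordinates in $(0,t_0)$. The cell of $v_i$ contains the points with $t_0<x_i<t_0+s$ and all other coordinates in $(-s,0)$. If instead $x_j\in(-2s,-s)$ for one $j\ne i$, such a point lies in the cell of $v_i-e_j$. So all cells of $u_o$ have interior points.

The cells of $u_{i,k,0}$, $u_{i,k,s}$, and $u_o$ are the dilations by $s$ of finitely many fixed polyhedra with nonempty interior. For suitable $M$ and $c_0$, all their slopes are therefore visible. When $t$ or $z$ increases, the cells of all slopes other than the $e_i$ grow. When $t$ decreases, the cell of $e_i$ for $u_{i,k,t}$ grows. This proves the visibility claims.
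\end{proof}

\subsection{Lipschitz Stability}
We first show that the observations fix the weights of the visible slopes.

\begin{lemma}\label{lm:weights}
Let $\Delta\le c_0s^d/2$. Let $u$ have slopes $Z\subset\{-6,\dots,1\}^d$ and weights $\psi$, and let $Z_0\ni0$ be a set of visible slopes. Let $\tilde\psi\in\R^Z$ be weights of the optimal map from $\tmu$ to $(\nabla u)_\#\mu$, normalized by $\tilde\psi_0=\psi_0$. Define $\hat\psi=\psi$ on $Z_0$ and $\hat\psi=\tilde\psi$ on $Z\setminus Z_0$. Then, with $\beta:=C_0r^{1-d}\Delta$,
\[
|\tilde\psi_y-\psi_y|\le\beta\quad(y\in Z_0),\qquad|\tmu(L_y(\hat\psi))-\mu(L_y(\psi))|\le\beta\quad(y\in Z).
\]
\end{lemma}

\begin{proof}
Let $\tilde u$ belong to $\tilde\psi$. The gradient of $u-\tilde u$ is bounded by $7\sqrt d$, and in $D_1$ it vanishes outside a set of volume $\Delta$. By the Poincar\'e inequality, $\|u-\tilde u-a\|_{L^1(D_1)}\le Cr\Delta$ for some $a\in\R$. For $y\in Z_0$, the set $D_1\cap L_y(\psi)\cap L_y(\tilde\psi)$ has volume at least $c_0s^d/2$, and $u-\tilde u=\tilde\psi_y-\psi_y$ on it. Thus $|\tilde\psi_y-\psi_y-a|\le Cr^{1-d}\Delta$. The case $y=0$ bounds $a$, which gives the first estimate.

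Distinct slopes have distance at least one. So $L_y(\hat\psi)$ and $L_y(\tilde\psi)$ differ only within at most $8^d$ slabs of width $Cr^{1-d}\Delta$. The second estimate follows from the upper density bound and $\tmu(L_y(\tilde\psi))=\mu(L_y(\psi))$.
\end{proof}

The first family of experiments carries this information along the prisms to the boundary of $Q$. Put $\tilde a_i(t):=\tmu(A_i(t))$ and $\tilde g_i(t):=\tmu(G_i(t))$. Both functions are nondecreasing and Lipschitz continuous. For almost every $t\in[-5s,b_i]$,
\begin{equation}\label{eq:slopes}
\tilde a_i'(t)\ge2c_2s^{d-2}\min\{s,b_i-t\},\qquad\tilde g_i'(t)\ge c_2s^{d-1}.
\end{equation}
Indeed, the slanted face of $A_i(t)$ lies in $Q$ where $-3\sigma_i\le b_i-t$. This condition holds on a fraction of at least $\min\{1,(b_i-t)/(3(d-1)s)\}$ of the cross-section of $P_i$, whose volume is a fixed multiple of $s^{d-1}$. The second bound follows from the visibility of the slope $0$ in Lemma~\ref{lm:geometry}(a).

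\begin{lemma}\label{lm:prism}
There is $c_1>0$ such that $\Delta\le c_1r^{2d}$ implies $\Delta\le c_0s^d/2$ and
\[
|(\mu-\tmu)(A_i(t))|\le C\beta/s\qquad\text{for all }i\text{ and }0\le t\le b_i .
\]
\end{lemma}

\begin{proof}
For $0\le t\le b_i$, apply Lemma~\ref{lm:weights} to $u_{i,k,t}$ with $Z_0=Z\setminus\{e_i\}$, and write $\tilde\psi_{e_i}=t+\eta_k(t)$. The weights $\hat\psi$ are those of $u_{i,k,t+\eta_k(t)}$. By Lemma~\ref{lm:geometry}(a),
\begin{align}
|\tilde a_i(t+\eta_k(t))-\mu(A_i(t))|&\le\beta,\label{eq:A}\\
|\tilde g_i(t-(3+k)s+\eta_k(t))-\mu(G_i(t-(3+k)s))|&\le\beta.\label{eq:G}
\end{align}
If $t\le s$, then $e_i$ is visible, so $|\eta_2(t)|\le\beta$.

Let $0\le t\le b_i-s$. The functions $u_{i,2,t}$ and $u_{i,1,t}$ share the cell $A_i(t)$, and $u_{i,1,t}$ and $u_{i,2,t+s}$ share the cell $G_i(t-4s)$. We can therefore eliminate $\mu$ from \eqref{eq:A} and \eqref{eq:G}:
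\begin{align*}
|\tilde a_i(t+\eta_1(t))-\tilde a_i(t+\eta_2(t))|&\le2\beta,\\
|\tilde g_i(t-4s+\eta_2(t+s))-\tilde g_i(t-4s+\eta_1(t))|&\le2\beta .
\end{align*}
By \eqref{eq:slopes}, the nondecreasing functions $v\mapsto\tilde a_i(t+v)$ and $v\mapsto\tilde g_i(t-4s+v)$ have slope at least $c_2s^{d-1}$ on $[-s/2,s/2]$. Put $q:=2\beta s^{1-d}/c_2$. For small $c_1$ we have $q<s/8$ and $\beta+2q/s\le s/4$.

Suppose that $|\eta_2(t)|\le s/4$. The first inequality gives $|\eta_1(t)-\eta_2(t)|\le q$, so $|\eta_1(t)|<3s/8$. The second then gives $|\eta_2(t+s)-\eta_1(t)|\le q$. Hence
\[
|\eta_2(t+s)|\le|\eta_2(t)|+2q .
\]
Every point of $[0,b_i]$ is reached from $[0,s]$ in at most $1/s$ such steps. By induction, $|\eta_2|\le\beta+2q/s\le C\beta s^{-d}$ on $[0,b_i]$. Since $\tilde a_i$ has Lipschitz constant at most $Cs^{d-1}$, the claim follows from \eqref{eq:A}.
\end{proof}

The errors in this induction add up and do not multiply. This is why the constant below is polynomial in $1/r$.

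\begin{theorem}\label{th:main}
Under Assumption~\ref{as:fixed}, every axis-parallel box $B\subset Q$ satisfies
\begin{equation}\label{eq:main}
|\mu(B)-\tmu(B)|\le C\min\Bigl\{\frac{r^{-2d}\Delta(\mu,\tmu)}{\dist(B,\partial Q)},\ r^{-d}\sqrt{\Delta(\mu,\tmu)}\Bigr\},
\end{equation}
where the first term is omitted if $\dist(B,\partial Q)=0$. The constant $C$ depends only on $d$, $\lambda$, $\Lambda$, and the diameter of $\Omega_1$.
\end{theorem}

\begin{proof}
If $\Delta>c_1r^{2d}$, there is nothing to prove. We may thus use Lemmas~\ref{lm:weights} and~\ref{lm:prism}. All slopes of $u_o$ are visible, so Lemma~\ref{lm:weights} with $Z_0=Z$ gives $|(\mu-\tmu)(A_i(o_i)\setminus E_i)|\le\beta$. By Lemma~\ref{lm:prism},
\begin{equation}\label{eq:E}
|(\mu-\tmu)(E_i)|\le C\beta/s .
\end{equation}

Let $0<\tau\le1$, and let $z\ge o$ with $z_i\le b_i-\tau$ for all $i$. Apply Lemma~\ref{lm:weights} to $u_z$ with $Z_0=Z\setminus\{e_1,\dots,e_d\}$, and put $\tilde z_i:=\tilde\psi_{e_i}$. The weights $\hat\psi$ are those of $u_{\tilde z}$. The cube $(t_0,t_0+s)^d\subset D_1$ lies in $L_0(\psi)$ and has volume larger than $\Delta$. It therefore meets $L_0(\tilde\psi)\subset\{x\le\tilde z\}$, which shows that $\tilde z\ge t_0\one$. Lemma~\ref{lm:geometry}(b) now applies to both $z$ and $\tilde z$ and yields
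\begin{align}
|\tmu(A_i(\tilde z_i)\setminus E_i)-\mu(A_i(z_i)\setminus E_i)|&\le\beta,\label{eq:tube}\\
|\tmu(V\cap\{x\le\tilde z\})-\mu(V\cap\{x\le z\})|&\le\beta.\label{eq:corner}
\end{align}
From \eqref{eq:tube}, \eqref{eq:E}, and Lemma~\ref{lm:prism}, we get $|\tilde a_i(\tilde z_i)-\tilde a_i(z_i)|\le C\beta/s$. By monotonicity, the same holds with $\bar z_i:=\min\{\tilde z_i,b_i\}$ in place of $\tilde z_i$.

For $0\le t\le b_i$ we have $\min\{s,b_i-t\}\ge s(b_i-t)$. Integrating \eqref{eq:slopes} therefore gives
\[
\tilde a_i(t')-\tilde a_i(t)\ge c_2s^{d-1}(t'-t)(b_i-t)\qquad(0\le t\le t'\le b_i).
\]
The smaller of $z_i$ and $\bar z_i$ is at most $b_i-\tau$. Hence
\[
|\bar z_i-z_i|\le\frac{C\beta s^{-d}}\tau\le\frac{\tau_*^2}\tau,\qquad\text{where }\tau_*:=C_1r^{-d}\sqrt\Delta .
\]
Assume that $\tau>\tau_*$. Then $\bar z_i<b_i$, so $\bar z_i=\tilde z_i$. Together with \eqref{eq:corner} and the upper density bound, this gives
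\[
|(\mu-\tmu)(V\cap\{x\le z\})|\le C\tau_*^2/\tau .
\]
Since $V\supset\{x\ge o\}$, inclusion and exclusion over the vertices extends this bound to every box in $Q\cap\{x\ge o\}$ at distance at least $\tau$ from $\partial Q$. By reflection, the same holds in each of the $2^d$ orthants with vertex $o$. Thus
\[
|(\mu-\tmu)(B)|\le C\tau_*^2/\tau\qquad\text{whenever }\dist(B,\partial Q)\ge\tau>\tau_* .
\]
For an arbitrary box $B\subset Q$, we remove the points within distance $\tau>\tau_*$ of $\partial Q$ and obtain $|(\mu-\tmu)(B)|\le C\tau_*^2/\tau+2d\Lambda\tau$. Letting $\tau\searrow\tau_*$ gives the bound $C\tau_*$, which is the second term of \eqref{eq:main}. This also gives the first term in the remaining case $0<\dist(B,\partial Q)\le\tau_*$.
\end{proof}

The cubic shape matters only for the explicit choice of the target points.

\begin{corollary}
Let $d\ge2$, let $\Omega_1\subset\R^d$ be compact and convex, let $D_1\subset\Omega_1$ be nonempty and open in $\R^d$, and let $K\subset\operatorname{int}\Omega_1$ be compact. There is a finite set $\Omega_2$ such that
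\[
\Bigl|\int\phi\,\mathrm d(\mu-\tmu)\Bigr|\le C\,\|\phi\|_{C^d}\,\Delta(\mu,\tmu)
\]
for all $\phi\in C^d(\R^d)$ supported in $K$ and all $\mu,\tmu\in\Pf(\Omega_1)$ with densities in $[\lambda,\Lambda]$. Here $C$ depends only on $\Omega_1$, $D_1$, $K$, $\lambda$, and $\Lambda$.
\end{corollary}

\begin{proof}
The segment from a fixed point of $D_1$ to any point of $K$ lies in the interior of a parallelepiped contained in $\Omega_1$. Finitely many of these interiors cover $K$. By a partition of unity, it suffices to treat one of them and to take the union of the resulting target sets. The substitution $x\mapsto Ax+b$, $y\mapsto A^{-\top}y$ preserves optimality, so we may assume that the parallelepiped is $Q=[0,1]^d$ and shrink $D_1$ to a cube in $Q$. If $\phi$ is supported in $[\tau,1-\tau]^d$, then
\[
\phi(x)=\int\partial_1\cdots\partial_d\phi(z)\,1_{\{z\le x\le(1-\tau)\one\}}\,\mathrm dz,
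\]
and Theorem~\ref{th:main} applies to each box in this integral.
\end{proof}

\subsection{Sharpness at the Boundary}
\begin{proposition}\label{pp:sharp}
Let $d\ge2$, $\Omega_1=Q=[0,1]^d$, and $\overline{D_1}\subset(0,1)^d$. Let $\Omega_2$ be any finite set and let $\mu$ be uniform on $Q$. For all small $\tau>0$, there are $\tmu\in\Pf(Q)$ with density in $[\frac12,\frac32]$ and a box $B$ such that
\[
\dist(B,\partial Q)=\tau,\qquad|\mu(B)-\tmu(B)|=2^{-d}\tau,\qquad\Delta(\mu,\tmu)\le C\tau^2,
\]
where $C$ depends only on $\Omega_2$.
\end{proposition}

\begin{proof}
Let $\tmu$ have density $\frac32$ for $1-2\tau<x_1<1-\tau$, density $\frac12$ for $1-\tau<x_1<1$, and density $1$ in the rest of $Q$. The box $B=[\frac14,1-\tau]\times[\frac14,\frac34]^{d-1}$ has the first two properties. Write $x=(x_1,\xi)$. Then $\tmu$ is the image of $\mu$ under $(x_1,\xi)\mapsto(\Phi(x_1),\xi)$ for an increasing homeomorphism $\Phi$ of $\R$ that is the identity outside $(1-2\tau,1)$.

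Let $\nu$ be any target and let $T_{\mu,\nu}=\nabla u$. Grouping the slopes $y=(y_1,\zeta)$ by $\zeta$, we write $u(x)=\max_\zeta(f_\zeta(x_1)+\zeta\cdot\xi)$ with convex, piecewise affine $f_\zeta$. Define $\hat f_\zeta$ by $\hat f_\zeta(0)=f_\zeta(0)$ and $\hat f_\zeta'=f_\zeta'\circ\Phi^{-1}$. Then $\hat u:=\max_\zeta(\hat f_\zeta(x_1)+\zeta\cdot\xi)$ has the form \eqref{eq:u} and equals $u$ on $\{x_1\le1-2\tau\}\supset D_1$. Moreover, $|\hat f_\zeta\circ\Phi-f_\zeta|\le C\tau$ on $[0,1]$.

Up to a null set, we therefore have $\nabla\hat u(\Phi(x_1),\xi)=\nabla u(x)$, unless $x_1>1-2\tau$ and two of the numbers $f_\zeta(x_1)+\zeta\cdot\xi$ differ by at most $2C\tau$. For fixed $x_1$, the latter condition confines $\xi$ to a set of measure $O(\tau)$. Hence $\hat\nu:=(\nabla\hat u)_\#\tmu$ satisfies $\|\hat\nu-\nu\|_1\le C\tau^2$. Since $T_{\tmu,\hat\nu}=T_{\mu,\nu}$ on $D_1$, Lemma~\ref{lm:forward} applied to $\tmu$ completes the proof.
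\end{proof}

\section{The Regularized Bilevel Hitchcock Problem}\label{sc:hitch}
Let $\Omega_1=Q=[0,1]^d$, and let $D_1$ and $\Omega_2$ be as in Assumption~\ref{as:fixed}. We divide $Q$ into $n^d$ cubes $Q_i$ of side $h=1/n$ with centers $x_i$, and we put $c_{iy}=|x_i-y|^2$. For $\gamma,\varepsilon>0$, the regularized marginal-to-transport-plan mapping of \cite[Section 3]{H} is
\[
\mathcal S_{\gamma,\varepsilon}(m,\nu):=\frac1\gamma(\alpha_1\oplus\alpha_2-c)_+ .
\]
Here $(\alpha_1\oplus\alpha_2)_{iy}=\alpha_1^i+\alpha_2^y$, and $\alpha=(\alpha_1,\alpha_2)$ maximizes $\Psi(\alpha)-\frac\varepsilon2|\alpha|^2$ with
\[
\Psi(\alpha):=\alpha_1\cdot m+\alpha_2\cdot\nu-\frac1{2\gamma}\|(\alpha_1\oplus\alpha_2-c)_+\|_F^2 .
\]
The mapping is continuous, and $\mathcal S_{\gamma,\varepsilon}(m,\nu)$ has the marginals $m-\varepsilon\alpha_1$ and $\nu-\varepsilon\alpha_2$. For a map $T\colon Q\to\Omega_2$, let $[\mu,T]$ be the matrix with entries $\mu(Q_i\cap\{T=y\})$. We write $\|\cdot\|_1$ for the entrywise $\ell^1$-norm and assume that
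\[
\kappa:=h+\gamma h^d+\varepsilon h^{-d}\le1 .
\]
From now on, constants may also depend on $\Omega_2$ and $r$, but not on $h$, $\gamma$, or $\varepsilon$.

\begin{lemma}\label{lm:consistent}
Let $\mu\in\Pf(Q)$ have a density in $[\lambda,\Lambda]$, and put $m_i=\mu(Q_i)$. For every $\nu\in\Pf(\Omega_2)$,
\[
\|\mathcal S_{\gamma,\varepsilon}(m,\nu)-[\mu,T_{\mu,\nu}]\|_1\le C\kappa .
\]
\end{lemma}

\begin{proof}
The function $\Psi$ has a maximizer $\alpha^*$, and its maximizers are exactly the points for which $\gamma^{-1}(\alpha_1^*\oplus\alpha_2^*-c)_+$ has the marginals $m$ and $\nu$, see \cite[Section 2.1]{H}. Thus all entries of $\alpha_1^*\oplus\alpha_2^*$ are at most $K:=\max c+\Lambda\gamma h^d\le C$, and every row has a positive entry. After a shift, $\max\alpha_2^*=0$ and hence $0\le\alpha_1^*\le K$. Raising the entries of $\alpha_2^*$ below $-K$ to $-K$ does not change the plan. So we may assume that $\|\alpha^*\|_\infty\le K$.

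The optimality of $\alpha$ and $\alpha^*$ gives $|\alpha|\le|\alpha^*|$. Therefore $\varepsilon\|\alpha\|_1\le\varepsilon(n^d+\#\Omega_2)K\le C\kappa$. The row sums $p_i$ and the column sums of $\pi:=\mathcal S_{\gamma,\varepsilon}(m,\nu)$ are thus within $C\kappa$ of $m$ and $\nu$ in the $\ell^1$-norm.

Let $T(x)$ minimize $|x-y|^2-\alpha_2^y$ over $y\in\Omega_2$. Call $i$ \emph{good} if $p_i\le2m_i$ and any two of these functions of $x$ differ by more than $2\Lambda\gamma h^d$ throughout $Q_i$. The indices that violate the first condition have total $\mu$-mass at most $\|p-m\|_1$. The cubes that violate the second lie in finitely many slabs of width $C(h+\gamma h^d)$. Hence the rows that are not good contribute at most $C\kappa$ to $\|\pi-[\mu,T]\|_1$.

If $i$ is good, then $T$ has a constant value $y$ on $Q_i$. A positive entry $\pi_{iy'}$ with $y'\ne y$ would force $\pi_{iy}>2\Lambda h^d\ge p_i$, which is impossible. So this row contributes $|p_i-m_i|$. Altogether $\|\pi-[\mu,T]\|_1\le C\kappa$, and in particular $\|T_\#\mu-\nu\|_1\le C\kappa$. Since $T$ is optimal from $\mu$ to $T_\#\mu$, Lemma~\ref{lm:forward} gives the claim.
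\end{proof}

Let the true source $\mu^*\in\Pf(Q)$ have a density in $[\lambda,\Lambda]$. As experiments we take the finite set $\mathcal N_h$ of all $\nu\in\Pf(\Omega_2)$ whose entries are multiples of $h$. It does not depend on $\mu^*$. Let $\|\cdot\|_D$ be the $\ell^1$-norm over the rows with $Q_i\subset D_1$, and suppose that the data satisfy
\[
\|\pi^\nu_{\mathrm d}-[\mu^*,T_{\mu^*,\nu}]\|_D\le\delta_0\qquad(\nu\in\mathcal N_h).
\]
We consider the reduced identification problem
\begin{equation}\label{RTI}\tag{RTI}
\begin{array}{rl}
\min\limits_m&J(m):=\max\limits_{\nu\in\mathcal N_h}\|\mathcal S_{\gamma,\varepsilon}(m,\nu)-\pi_{\mathrm d}^\nu\|_D\\[0.8em]
\text{s.t.}&\sum_im_i=1,\qquad\lambda h^d\le m_i\le\Lambda h^d\quad\text{for all }i,
\end{array}
\end{equation}
and we write $\mu_m$ for the measure with density $h^{-d}m_i$ on $Q_i$.

\begin{theorem}\label{th:rate}
In this setting, let $m$ be feasible for \eqref{RTI} and put $\mathcal E:=J(m)+\delta_0+\kappa$. Then every axis-parallel box $B\subset Q$ satisfies
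\[
|\mu_m(B)-\mu^*(B)|\le C\min\Bigl\{\frac{\mathcal E}{\dist(B,\partial Q)},\ \sqrt{\mathcal E}\Bigr\}.
\]
Problem \eqref{RTI} has global minimizers, and each of them satisfies
\[
\mathcal E\le C\,(\delta_0+h+\gamma h^d+\varepsilon h^{-d}).
\]
\end{theorem}

\begin{proof}
For $\nu\in\mathcal N_h$, Lemma~\ref{lm:consistent} gives $\|[\mu_m,T_{\mu_m,\nu}]-[\mu^*,T_{\mu^*,\nu}]\|_D\le C\mathcal E$. The cubes that meet $\partial D_1$ or a cell boundary of either map have total volume at most $Ch$. On every other cube in $D_1$ both maps are constant, and if they differ, the cube contributes at least $2\lambda h^d$ to the norm. So the maps differ on a subset of $D_1$ of volume at most $C\mathcal E$. Every target is within $Ch$ of $\mathcal N_h$. By Lemma~\ref{lm:forward}, $\Delta(\mu_m,\mu^*)\le C\mathcal E$, and Theorem~\ref{th:main} gives the first assertion.

The objective is continuous, and the feasible set is compact and contains $m^*=(\mu^*(Q_i))_i$. By Lemma~\ref{lm:consistent}, $J(m^*)\le\delta_0+C\kappa$, which gives the second assertion.
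\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item The first estimate holds at every feasible point. It therefore bounds the error of the output of a local method in terms of its residual. We do not claim that such a method finds a global minimizer.
\item The proof of Theorem~\ref{th:main} uses only targets with at most $d^2+d+2$ atoms. Restricting $\mathcal N_h$ to these leaves $O(n^{d^2+d+1})$ experiments. We do not claim that this count, the number $8^d$, or the power of $r$ in \eqref{eq:main} is optimal.
\item For finite $\Omega_2$, no finite set of experiments identifies all densities. A perturbation outside $D_1$ with zero integral over each of the finitely many cells leaves all the optimal maps unchanged.
\end{itemize}
\end{remark}

\end{document}
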